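\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\RR}{\mathbb R}
\newcommand{\NN}{\mathcal N}
\newcommand{\JJ}{\mathcal J}

\title{Communication-Optimal Distribution of the System Matrix for Iterative CT Reconstruction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Iterative computed tomography (CT) on a cluster requires the system matrix to be divided among the nodes, and this division determines how much each node must communicate. In this paper, we optimize over all assignments of the nonzero entries to nodes, for scanners whose ray width and spacing are comparable to the voxel size. For parallel-beam scans with any set of view directions, we determine up to a constant factor the least number of image and sinogram values that a node must handle. For smooth trajectories, including fan-beam and cone-beam scans, we obtain this number in closed form. With $n$ voxels, $N$ nodes, a nondegenerate trajectory, and a number of views proportional to the image width, it is $\Theta(n/N^{3/4})$ in 2D for $N\le n$, and $\Theta(n/N^{6/7})$ in 3D for $N\le n^{7/9}$. Splitting by views requires $n$, and balanced splitting by voxels requires at least order $n/N^{1/2}$ and $n/N^{2/3}$, respectively. The optimal layouts balance the matrix memory and perform projections with communication of the same order. The lower bounds come from the multilinear Kakeya inequality. When the matrix entries are inputs stored without replication, these bounds extend, in the limit of high precision, to every deterministic protocol that computes the Gaussian MAP estimate.
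\end{abstract}

\section{INTRODUCTION}

Model-based CT reconstruction spends most of its time applying a sparse system matrix and its transpose. For large problems this matrix does not fit on one node, so its entries must be spread over a cluster. The nodes then exchange image and sinogram values in every iteration, and this exchange eventually limits the speedup.

Two ways of dividing the matrix are common. The first is by views. In the multi-agent consensus equilibrium (MACE) method of Sridhar, Wang, Buzzard and Bouman \cite{Sridhar}, each of $N$ nodes holds an interleaved subset of the views. The matrix memory per node falls by a factor of $N$. However, each node still exchanges a whole image of $n$ voxels per iteration.

The second is by voxels. Hidayeto\u{g}lu et al. \cite{XCT} divide each slice into compact subdomains, with a communication cost per node that falls as $N^{-1/2}$ within a slice. Buurlage, Bisseling and Batenburg \cite{Buurlage} choose the subdomains according to the acquisition geometry. One can also cut both rows and columns \cite{Gao}, and general sparse matrix partitioners search heuristically among such divisions \cite{Mondriaan}. To our knowledge, it was not known how small the communication of CT can be made.

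For dense matrix multiplication, the corresponding question is answered by the Loomis--Whitney inequality \cite{ITT}. Christ et al. \cite{CDKSY} extended that method to programs whose array subscripts are affine in the loop indices. CT lies outside this class, since the detector channel hit by a voxel depends nonlinearly on the voxel and the view together.

In this paper, we answer the question for CT. We introduce \emph{zonotope layouts}, which divide the views into groups and then divide the image differently for each group, into cells shaped by the ray directions of that group. For parallel-beam scans, we prove that these layouts are optimal up to a constant factor for every set of view directions and every number of nodes. For smooth trajectories, we prove that groups of consecutive views are optimal and compute the cost. For nondegenerate trajectories with full angular sampling, the resulting exponents are $3/4$ in 2D and $6/7$ in 3D, over the ranges of $N$ in Corollary~\ref{cor}. Neither can be reached by a balanced division of voxels alone or of rays alone.

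The multilinear Kakeya inequality \cite{BCT,Guth,BG,CV} takes the place of Loomis--Whitney in the lower bound. For smooth trajectories, the cells have the anisotropic shapes familiar from the examples that limit $L^p$ estimates for Radon-like transforms \cite{OS,TW}. Those estimates suggest the two exponents, but the Kakeya inequality also handles sparse and irregular views. Elongated cells can be viewed as a counterpart, for groups of views, of the super-voxels that Wang et al. \cite{SV} use for cache locality.

Our results concern general matrices with the sparsity pattern of CT, whose entries may model blur and calibration. Fourier and hierarchical methods \cite{Basu,Kumar} exploit the particular values of ideal line integrals, and our lower bounds do not apply to them. The paper is theoretical, and we have not optimized the constants.

\section{Distributed CT Reconstruction using Zonotope Layouts}

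\subsection{Scanner Model}

The data term of the reconstruction problem is
\[
f(x)=\tfrac12\|y-Ax\|_\Lambda^2 ,
\]
where $x$ is the image, $y$ is the sinogram, and $\Lambda$ is diagonal and positive. The columns of $A$ are indexed by the voxels $p\in\Omega=\{1,\dots,m\}^d$, where $d\in\{2,3\}$ and $n=m^d$. The rows are indexed by $R$ rays, which are lines in $\RR^d$ grouped into $K$ views. We discard zero rows and let $Z$ be the number of nonzero entries.

Fix $\kappa\ge1$, assume $m\ge4\kappa^2$, and let $D$ be the set of points within distance $m/(2\kappa)$ of $\Omega$. We make four assumptions.
\begin{itemize}
\item[(A1)] View $k$ has a direction field $e_k(p)=a_k-b_kp/m$, with $a_k\in\RR^d$, $b_k\in[0,1]$, and $1/\kappa\le|e_k(p)|\le1$ on $\Omega$. Each ray of the view is parallel to $e_k(p)$ at each of its points $p\in D$.
\item[(A2)] If $A_{rp}\ne0$, then ray $r$ passes within distance $\kappa$ of $p$.
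\item[(A3)] A unit cube that meets $D$ meets at most $\kappa$ rays of any one view.
\item[(A4)] Every voxel has a nonzero entry in every view.
\end{itemize}
The case $b_k=0$ is a parallel beam. The case $b_k>0$ is a fan or cone beam with source $ma_k/b_k$, and (A1) keeps the source at a distance of order at least $m$ from the object. Note that $1/(2\kappa)\le|e_k|\le2$ on $D$.

We write $X\lesssim Y$ if $X\le CY$ with $C$ depending only on $\kappa$, and $X\asymp Y$ if also $Y\lesssim X$. By (A2)--(A4), $Z\asymp nK$. Each ray has $O(m)$ entries and meets $\gtrsim m$ of the $O(n)$ unit lattice cubes that meet $D$. It follows that $R\asymp nK/m$.

\subsection{Layouts and Their Cost}

A \emph{layout} assigns each nonzero entry of $A$ to one of $N$ nodes, in any way. A node \emph{touches} the voxel and the ray of each of its entries. We study two quantities.
\begin{itemize}
\item $\NN(P,T)$ is the least number of nodes in a layout where each node touches at most $P$ voxels and at most $T$ rays. Here $P$ and $T$ are positive integers.
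\item $W(N)$ is the least $W$ with $\NN(W,W)\le N$. We call it the optimal \emph{footprint}.
\end{itemize}

The footprint governs communication. Suppose that each voxel and each measurement has an owner, and that no node owns more than $W_0$ of either. In a conventional forward projection, a node receives each voxel value that it uses and does not own. It also sends a partial sum for each ray that it touches and does not own. So some node exchanges at least $W(N)-W_0$ words. This remains true if entries are replicated or computed on demand, because the assignment of multiplications to nodes is itself a layout. Section~\ref{sec:recon} shows that $O(W(N))$ words suffice.

We do not need to impose a memory constraint, because of the following lemma. Its proof is Walker's alias construction \cite{Walker}.

\begin{lemma}\label{lem:balance}
A layout on $N$ nodes with budgets $(P,T)$ can be converted to a layout on $N$ nodes with budgets $(2P,2T)$ in which each node holds at most $\lceil Z/N\rceil$ entries.
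\end{lemma}
\begin{proof}
See Appendix A.
\end{proof}

\subsection{Zonotope Layouts}

Fix the budgets $P$ and $T$. For a nonempty set $S$ of views, a voxel $p$, and $1\le j\le d$, define
\[
V_j(S,p)=\sum_{\{k_1<\dots<k_j\}\subset S}|e_{k_1}(p)\wedge\dots\wedge e_{k_j}(p)| ,
\]
where the summand is the $j$-dimensional volume spanned by the $j$ vectors. Then set
\begin{equation}\label{eq:omega}
\omega(S,p)=\frac{|S|}{m}+\sum_{j=1}^d\Big(\frac{V_j(S,p)}{P}\Big)^{1/j},
\qquad
\phi(S,p)=\frac1P+\frac{\omega(S,p)}{T}.
\end{equation}
Intuitively, $\omega$ is the number of rays per voxel that a node must touch in order to process the views $S$ on a well-shaped cell of $P$ voxels. So $\phi$ is the fraction of a node that one voxel consumes.

The appropriate shape is the zonotope
\begin{equation}\label{eq:B}
B_p=[-1,1]^d+\lambda\sum_{k\in S}[-e_k(p),e_k(p)],
\qquad
\lambda=\frac{1}{4\max_{q\in\Omega}\omega(S,q)},
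\end{equation}
where the sums are Minkowski sums. Algorithm~\ref{alg:layout} builds a layout from these shapes.

\begin{algorithm}
\caption{Zonotope layout for a partition $\JJ$ of the views}\label{alg:layout}
\begin{algorithmic}[1]
\For{each group $S\in\JJ$}
\State Mark all voxels as uncovered
\While{some voxel $p$ is uncovered}
\State Form a cell from the uncovered voxels in $p+B_p$, and mark them as covered
\State Form a block from the entries with voxel in this cell and view in $S$
\EndWhile
\EndFor
\State Split the blocks that exceed the budgets, and pack the rest into nodes in sequence
\end{algorithmic}
\end{algorithm}

Our main theorem compares these layouts with all others.

\begin{theorem}\label{thm:main}
Under (A1)--(A4), for all $P,T\ge1$,
\begin{equation}\label{eq:main}
1+\sum_{p\in\Omega}\min_{\JJ}\sum_{S\in\JJ}\phi(S,p)
\;\lesssim\;\NN(P,T)\;\lesssim\;
1+n\min_{\JJ}\sum_{S\in\JJ}\max_{p\in\Omega}\phi(S,p),
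\end{equation}
where $\JJ$ ranges over the partitions of the views. Algorithm~\ref{alg:layout}, applied to a minimizing partition, attains the upper bound. For a parallel-beam scan with any set of directions, $\phi$ does not depend on $p$, and therefore
\[
\NN(P,T)\asymp1+n\min_{\JJ}\sum_{S\in\JJ}\phi(S).
\]
\end{theorem}
\begin{proof}
See Appendix A.
\end{proof}

Merging nodes in groups of constant size gives an equivalent statement for parallel beams. Any layout on $N$ nodes with budgets $(P,T)$ is matched by a zonotope layout on $N$ nodes with budgets $(CP,CT)$. Thus the optimization over all assignments of $Z$ entries reduces to a clustering of $K$ directions.

For cone beams with arbitrary source positions, the two sides of \eqref{eq:main} need not agree, and we leave that case open. They do agree when the source follows a smooth trajectory, as we show next.

\section{Scaling Laws for Smooth Trajectories}

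Suppose that
\[
e_k(p)=e(k/K,p/m),\qquad e(s,\xi)=a(s)-b(s)\xi ,
\]
where $a$ and $b$ are fixed $C^2$ functions on $[0,1]$. We say that the trajectory has \emph{order} $\nu\in\{2,\dots,d\}$ if two conditions hold.
\begin{enumerate}
\item The vectors $e,\partial_se,\dots,\partial_s^{\nu-1}e$ are linearly independent at some $(s_0,\xi_0)\in[0,1]\times[0,1]^d$.
\item If $\nu<d$, then for each $\xi$ the vectors $e(s,\xi)$, $0\le s\le1$, lie in a plane.
\end{enumerate}
The trajectory is \emph{nondegenerate} if $\nu=d$.

Standard 2D scans and single-axis parallel-beam scans in 3D have order $2$. A cone-beam scan has order $3$ whenever the source path has nonzero curvature somewhere, since $\xi_0$ can be chosen off the osculating plane. In this section, the constants may also depend on the trajectory, and $m$ and $K$ exceed a constant that depends on it.

\begin{theorem}\label{thm:law}
Assume (A1)--(A4) and a trajectory of order $\nu$. Define
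\[
G_j=\Big(\frac{KP^{1-1/j}}{T}\Big)^{2/(j+1)},\qquad
G=\min\big\{K,\ \max\{1,G_1,\dots,G_\nu\}\big\}.
\]
Then, for all $P,T\ge1$,
\begin{equation}\label{eq:NPT}
\NN(P,T)\asymp1+\frac RT+\frac{nG}{P},
\end{equation}
and Algorithm~\ref{alg:layout} attains this with $O(G)$ groups of consecutive views. Moreover, for $1\le N\le nK$,
\begin{equation}\label{eq:W}
W(N)\asymp\frac{n+R}{N}+K^{1/2}\Big(\frac nN\Big)^{1/2}+K^{1/2}\Big(\frac nN\Big)^{3/4}+K^{3/7}\Big(\frac nN\Big)^{6/7},
\end{equation}
where the last term is omitted if $\nu=2$.
\end{theorem}
\begin{proof}
See Appendix B.
\end{proof}

The proof needs (A4) only for $(k/K,p/m)$ in a fixed neighborhood of $(s_0,\xi_0)$. The theorem therefore also covers truncated and helical scans that meet this weaker condition.

\begin{corollary}\label{cor}
Assume in addition that the trajectory is nondegenerate and $K\asymp m$. Then
\[
W(N)\asymp\frac{n}{N^{3/4}}\quad(d=2,\ N\le n),
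\qquad
W(N)\asymp\frac{n}{N^{6/7}}\quad(d=3,\ N\le n^{7/9}).
\]
In the same ranges, restricted layouts obey the lower bounds in Table~\ref{tab}.
\end{corollary}
\begin{proof}
See Appendix B.
\end{proof}

\begin{table}[ht]
\centering
\caption{Largest footprint of a node under the assumptions of Corollary~\ref{cor}}\label{tab}
\begin{tabular}{lcc}
\toprule
Layout & 2D & 3D\\
\midrule
Whole views, as in \cite{Sridhar} & $\ge n$ & $\ge n$\\
$O(n/N)$ voxels per node & $\gtrsim n/N^{1/2}$ & $\gtrsim n/N^{2/3}$\\
$O(R/N)$ rays per node & $\gtrsim n/N^{1/2}$ & $\gtrsim n/N^{3/4}$\\
Optimal & $\asymp n/N^{3/4}$ & $\asymp n/N^{6/7}$\\
\bottomrule
\end{tabular}
\end{table}

In this regime the optimal layout has a simple form. In 2D, it uses $G\asymp N^{1/4}$ groups of views and cells of size about $(m/G)\times(m/G^2)$, aligned with the rays. In 3D, it uses $G\asymp N^{1/7}$ groups and cells of size about $(m/G)\times(m/G^2)\times(m/G^3)$. A node then performs about $m/N^{1/4}$ or $m/N^{1/7}$ multiplications for each value that it touches, compared with $m/N$ when the matrix is split by views.

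\section{Reconstruction on an Optimal Layout}\label{sec:recon}

\subsection{Plug-and-Play Reconstruction}

Let $H$ be a denoiser, let $\sigma>0$, and let $F$ be the proximal map of $\sigma^2f$. The plug-and-play (PnP) reconstruction $x^*$ is defined by the equilibrium conditions \cite{Buzzard}
\begin{equation}\label{eq:pnp}
F(x^*-\alpha^*)=x^*,\qquad H(x^*+\alpha^*)=x^* .
\end{equation}
If $H$ is the proximal map of $\sigma^2$ times a convex prior term, then $x^*$ is the maximum a posteriori (MAP) estimate.

Algorithm~\ref{alg:pnp} is a partial-update MACE iteration with a single data agent, whose partial update is one gradient step. The parallelism lies inside the two projections. The iteration is an instance of proximal ADMM, and its convergence argument is standard \cite{HLHY,BS}.

\begin{algorithm}
\caption{PnP reconstruction on a layout}\label{alg:pnp}
\begin{algorithmic}[1]
\State Choose any $x,w\in\RR^n$
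\While{not converged}
\State $z\gets H(w)$
\State $g\gets A^t\Lambda(Ax-y)$ \Comment{Distributed projections}
\State $x\gets x-\tau(\sigma^2g+x-2z+w)$
\State $w\gets w+x-z$
\EndWhile
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:pnp}
Let $N\le Z$. There is a layout in which each node stores at most $\lceil Z/N\rceil$ entries, and a forward or back projection takes $O(Z/N)$ operations and $O(W(N))$ communicated words per node, in $O(\log 2N)$ phases. If $H$ has a bounded receptive field, each iteration of Algorithm~\ref{alg:pnp} obeys the same communication bound. Its iterates do not depend on $N$. They converge to a solution of \eqref{eq:pnp} if a solution exists, $H$ is firmly non-expansive, and $0<\tau<1/(1+\sigma^2\|A^t\Lambda A\|)$.
\end{theorem}
\begin{proof}
See Appendix C.
\end{proof}

This is a bound on the cost of an iteration. We do not claim that Algorithm~\ref{alg:pnp} needs as few iterations as the coordinate descent updates of \cite{Sridhar}.

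\subsection{A Lower Bound for Arbitrary Protocols}

MACE exchanges the results of local optimization rather than partial projections. One might hope that such local work, or compression, could avoid the footprint bound. We now show that it cannot at high precision.

Fix $\Lambda$, a number $\beta>0$, and a positive definite matrix $\Gamma$. The Gaussian MAP estimate is
\[
x^*(A,y)=(A^t\Lambda A+\beta\Gamma)^{-1}A^t\Lambda y .
\]
The sparsity pattern and the layout are public. The values of the entries and the measurements are inputs, ranging over a nonempty open set $\mathcal O\subset\RR^Z\times\RR^R$. For example, $\mathcal O$ may be an arbitrarily small neighborhood of one calibrated scanner and one scan. Each entry is known only to its node, and each measurement only to its owner. Each voxel of the result must be reported by its owner.

A protocol may use unlimited local computation and any number of rounds. All communication, including any signaling by timing or addressing, is counted in bits. Thus the exchange between one node and all the others is a two-party protocol in the sense of Yao \cite{Yao}.

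\begin{theorem}\label{thm:protocol}
Fix any layout on $N$ nodes, and suppose that no node owns more than $W_0$ voxels or more than $W_0$ measurements. For each $\epsilon>0$, take a deterministic protocol that computes every voxel of $x^*$ to within $\epsilon$ on $\mathcal O$. Let $L(\epsilon)$ be the largest number of bits that a node sends and receives. Then
\[
\liminf_{\epsilon\to0}\frac{L(\epsilon)}{\log_2(1/\epsilon)}\ge\frac{W(N)-W_0}{2}.
\]
\end{theorem}
\begin{proof}
See Appendix C.
\end{proof}

Suppose that ownership is balanced, so that $W_0\asymp(n+R)/N$, and that $N$ exceeds a constant. In the setting of Corollary~\ref{cor}, the right side is then $\gtrsim n/N^{3/4}$ in 2D and $\gtrsim n/N^{6/7}$ in 3D.

\appendices

\section{}

We use the following endpoint form of the multilinear Kakeya theorem. It builds on \cite{BCT,Guth}, was proved in \cite{BG}, and is stated in \cite[Theorem 1]{CV}.

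\begin{theorem}\label{thm:kakeya}
Let $2\le l\le d$, and let $\mathcal R$ be a finite family of lines in $\RR^d$, possibly with repetitions. Let $u_r$ be a unit vector along $r$, and let $\chi_r$ be the indicator of the $1$-neighborhood of $r$. Then
\[
\int_{\RR^d}\Big(\sum_{r_1,\dots,r_l\in\mathcal R}\chi_{r_1}\cdots\chi_{r_l}\,|u_{r_1}\wedge\dots\wedge u_{r_l}|\Big)^{1/(l-1)}\le C_d\,|\mathcal R|^{l/(l-1)} .
\]
\end{theorem}

By dilation, the same holds for neighborhoods of radius $\kappa+\sqrt d$, with a constant that depends on $\kappa$.

\begin{proof}[Proof of Theorem~\ref{thm:main}, lower bound]
Take a layout on $N$ nodes with budgets $(P,T)$. By (A4), for each voxel $p$ and view $k$ we can fix a ray $r(p,k)$ of that view with a nonzero entry at $p$. Let $S_i(p)$ be the set of views for which this entry belongs to node $i$. For each $p$, the nonempty sets $S_i(p)$ partition the views. Let $\Omega_i=\{p:S_i(p)\ne\emptyset\}$, so that $|\Omega_i|\le P$.

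We claim that, for every node,
\begin{equation}\label{eq:node}
\sum_{p\in\Omega_i}\omega(S_i(p),p)\lesssim T .
\end{equation}
Given this claim,
\[
\sum_{p\in\Omega}\min_\JJ\sum_{S\in\JJ}\phi(S,p)
\le\sum_{i=1}^N\sum_{p\in\Omega_i}\phi(S_i(p),p)\lesssim N ,
\]
which proves the lower bound because also $N\ge1$.

To prove \eqref{eq:node}, fix $i$ and write $S=S_i(p)$. Define $U_l(p)$ in the same way as $V_l(S,p)$, but with $e_k(p)$ replaced by the unit direction $u_{r(p,k)}$. Set $U_0=1$. By (A1) and (A2), $e_k(p)$ is a bounded multiple of $u_{r(p,k)}$ plus an error of size $O(1/m)$. Expanding the wedge products gives
\[
V_j(S,p)\lesssim\sum_{l=0}^jU_l(p)\,(|S|/m)^{j-l}.
\]
For $1\le l\le j$, the quantity $\big((U_l/P)(|S|/m)^{j-l}\big)^{1/j}$ is a weighted geometric mean of $(U_l/P)^{1/l}$ and $|S|/m$. For $l=0$ it is at most $|S|/m$. Hence
\begin{equation}\label{eq:U}
\omega(S_i(p),p)\lesssim\frac{|S_i(p)|}{m}+\sum_{l=1}^d\Big(\frac{U_l(p)}{P}\Big)^{1/l}.
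\end{equation}

We sum each term over $\Omega_i$. The node has at most $T$ rays, each with $O(m)$ entries, so $\sum_p|S_i(p)|/m\lesssim T$. Next, $U_1(p)=|S_i(p)|\le T$, so $\sum_pU_1(p)/P\le T$.

For $l\ge2$, apply Theorem~\ref{thm:kakeya} to the rays of the node. The unit cube centered at $p$ lies within distance $\kappa+\sqrt d$ of every ray $r(p,k)$, and these cubes have disjoint interiors. Therefore
\[
\sum_{p\in\Omega_i}U_l(p)^{1/(l-1)}\lesssim T^{l/(l-1)}.
\]
H\"older's inequality now gives
\[
\sum_{p\in\Omega_i}\Big(\frac{U_l(p)}{P}\Big)^{1/l}
\le\Big(\frac{|\Omega_i|}{P}\Big)^{1/l}\Big(\sum_{p\in\Omega_i}U_l(p)^{1/(l-1)}\Big)^{(l-1)/l}\lesssim T .
\]
Together with \eqref{eq:U}, this proves \eqref{eq:node}.
\end{proof}

This argument applies without change to any subset of the voxels and views on which (A4) holds. The upper bound below does not use (A4).

\begin{proof}[Proof of Theorem~\ref{thm:main}, upper bound]
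Fix a group $S$, and let $\bar\omega(S)=\max_{p\in\Omega}\omega(S,p)$. Formula \eqref{eq:B} defines $B_p$ for every $p\in\RR^d$. The choice $\lambda=1/(4\bar\omega(S))$ ensures that
\begin{equation}\label{eq:lambda}
\lambda|S|/m\le\tfrac14,\qquad\lambda^jV_j(S,p)\le P\quad(p\in\Omega).
\end{equation}

\emph{Step 1: Size of a cell.}
The volume of a zonotope $\sum_i[-v_i,v_i]$ is $2^d$ times the sum of the absolute determinants of the $d$-element subsets of its generators. So, for $p\in\Omega$,
\[
|B_p|\lesssim1+\sum_{j=1}^d\lambda^jV_j(S,p)\lesssim P .
\]
Since $[-1,1]^d\subset B_p$, any unit lattice cube that meets $p+tB_p$ lies in $p+(t+1)B_p$. For bounded $t$, there are thus $O(|B_p|)$ such cubes. In particular, each cell has $O(P)$ voxels.

\emph{Step 2: Total volume of the zonotopes.}
Suppose that $q-p\in B_p$. Since $e_k(q)-e_k(p)=-b_k(q-p)/m$, \eqref{eq:lambda} gives
\[
B_q\subset B_p+\tfrac14B_p,\qquad B_p\subset B_q+\tfrac14B_p .
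\]
Comparing support functions, we obtain
\begin{equation}\label{eq:slow}
\tfrac34B_p\subset B_q\subset\tfrac54B_p .
\end{equation}

Let $p_1,p_2,\dots$ be the centers chosen by Algorithm~\ref{alg:layout}, and write $B_c=B_{p_c}$. We use the Vitali argument to show that the sets $p_c+\frac14B_c$ are disjoint. Suppose that $q$ lies in two of them, with indices $c'<c$. Then \eqref{eq:slow} gives $B_c\subset\frac43B_q\subset\frac53B_{c'}$. Hence
\[
p_c-p_{c'}\in\big(\tfrac14+\tfrac5{12}\big)B_{c'}\subset B_{c'} ,
\]
so $p_c$ was already covered, which is a contradiction. By \eqref{eq:lambda}, all these sets lie within distance $O(m)$ of $\Omega$. Consequently
\begin{equation}\label{eq:vol}
\sum_c|B_c|\lesssim n .
\end{equation}

\emph{Step 3: Rays touched by a cell.}
Fix $c$, write $B=B_c$, and let $\|\cdot\|_B$ be the norm with unit ball $B$. For $k\in S$, put
\[
\eta_k=\|e_k(p_c)\|_B+1/m .
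\]
Let $r$ be a ray of view $k$ with a nonzero entry in the cell. Choose $q\in r$ within distance $\kappa$ of the corresponding voxel. Then $\|q-p_c\|_B\le1+\kappa$, and so $\|e_k(q)\|_B\le(1+\kappa)\eta_k$. Consider the segment
\[
\{q+te_k(q):0\le t\le1/(8\kappa\eta_k)\}\subset r .
\]
It lies in $p_c+(2+\kappa)B$. Its length is at least $1/(16\kappa^2\eta_k)$ and at most $m/(4\kappa)$. Since $\kappa\le m/(4\kappa)$, it also lies in $D$.

The segment meets $\gtrsim1/\eta_k$ unit lattice cubes. By Step 1, only $O(|B|)$ cubes are available, and by (A3) each serves at most $\kappa$ rays of view $k$. So the cell touches $O(|B|\eta_k)$ rays of that view.

To sum over $k$, take an Auerbach basis for $\|\cdot\|_B$. This is a basis of unit vectors whose coordinate functionals $g_1,\dots,g_d$ are bounded by $1$ on $B$. Every signed sum $\lambda\sum_{k\in S}\pm e_k(p_c)$ lies in $B$, so
\[
\sum_{k\in S}\|e_k(p_c)\|_B\le\sum_{j=1}^d\sum_{k\in S}|g_j(e_k(p_c))|\le\frac d\lambda=4d\,\bar\omega(S).
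\]
Since also $|S|/m\le\bar\omega(S)$, the block touches $O(|B_c|\bar\omega(S))$ rays. By \eqref{eq:vol}, the ray counts of all the blocks of $S$ sum to $O(n\bar\omega(S))$. Their voxel counts sum to at most $n$.

\emph{Step 4: Packing.}
Split each cell into $O(1)$ parts with at most $P$ voxels. This multiplies the total ray count by at most a constant. Give a block with $v$ voxels and $t$ rays the weight $v/P+t/T$. By Step 3, the total weight over all groups is
\[
O\Big(n\sum_{S\in\JJ}\Big(\frac1P+\frac{\bar\omega(S)}{T}\Big)\Big).
\]
A block with $t>T$ is divided by rays among $\lceil t/T\rceil\le2t/T$ nodes. Place the other blocks in sequence, opening a new node whenever the sum of the voxel counts or of the ray counts would exceed its budget. Any two consecutive nodes opened in this way carry total weight greater than $1$. The number of nodes is therefore at most $1$ plus twice the total weight.
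\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:balance}]
Let $c=\lceil Z/N\rceil$. We maintain $l$ remaining parts, with at most $lc$ entries in total, starting from the $N$ parts of the layout. If each has at most $c$ entries, give each its own node and stop. Otherwise, put the smallest part, which has at most $c$ entries, on a new node. Fill that node to exactly $c$ entries from a part that has more than $c$. The invariant then holds with $l-1$. Each node draws from at most two original parts.
\end{proof}

\section{}

\begin{proof}[Proof of Theorem~\ref{thm:law}]
Fix $\xi$, and let $s_1<\dots<s_j$ with $j\le d$. Newton's interpolation formula gives
\[
e(s_1)\wedge\dots\wedge e(s_j)=\prod_{l<l'}(s_{l'}-s_l)\;e[s_1]\wedge e[s_1,s_2]\wedge\dots\wedge e[s_1,\dots,s_j].
\]
Here the divided difference $e[s_1,\dots,s_l]$ is an average of $\partial_s^{l-1}e/(l-1)!$ over $[s_1,s_l]$. Therefore
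\begin{equation}\label{eq:vdm}
|e(s_1)\wedge\dots\wedge e(s_j)|\lesssim\prod_{l<l'}(s_{l'}-s_l)
\end{equation}
everywhere. By continuity, there are a fixed interval $I\ni s_0$ and a fixed cube $U\ni\xi_0$ such that the reverse inequality holds for $j\le\nu$, all $s_l\in I$, and $\xi\in U$. For $j>\nu$ the wedge product vanishes. We will also use the identity
\begin{equation}\label{eq:Gj}
\frac{K}{TP^{1/j}}=\frac{G_j^{(j+1)/2}}{P}.
\end{equation}

\emph{Upper bound in \eqref{eq:NPT}.}
Suppose first that $G\ge G_j$ for every $j\le\nu$. Divide the views into $O(G)$ consecutive groups, each of size at most $2K/G$. By \eqref{eq:vdm}, each group satisfies $V_j^{1/j}\lesssim(K/G)\,G^{-(j-1)/2}$. Using \eqref{eq:Gj}, we get
\[
\sum_S\max_p\phi(S,p)\lesssim\frac GP+\frac K{mT}+\sum_{j=1}^\nu\frac{G_j^{(j+1)/2}G^{-(j-1)/2}}{P}\lesssim\frac GP+\frac K{mT}.
\]
Otherwise $G=K$, and we put each view in its own group. Then $V_1\le1$ and the other $V_j$ vanish, so the same bound holds. Theorem~\ref{thm:main} and $R\asymp nK/m$ give the upper bound.

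\emph{Lower bound in \eqref{eq:NPT}.}
Restrict to the $K'\gtrsim K$ views with $k/K\in I$ and to the $\gtrsim n$ voxels with $p/m\in U$. Fix such a voxel and a partition of these views into $g$ groups. Its cost $\Phi=\sum_S\phi(S,p)$ satisfies
\[
\Phi\ge\frac gP+\frac{K'}{mT}.
\]
It is enough to show that $\Phi\gtrsim G/P$. This is immediate if $g>K'/10$.

If $g\le K'/10$, the groups of size at least $K'/(2g)\ge5$ contain at least half of the $K'$ views. Consider one such group, of size $\mu$, and fix $j\le\nu$. List its views in order and form $2j-1$ consecutive runs of length $\lfloor\mu/(2j-1)\rfloor$. Choosing one view from each odd-numbered run gives $\gtrsim\mu^j$ tuples. In each tuple, the parameters $k/K$ are separated by $\gtrsim\mu/K\gtrsim1/g$. The reverse of \eqref{eq:vdm} then gives
\[
V_j^{1/j}\gtrsim\mu\,g^{-(j-1)/2}.
\]
Summing over these groups and using \eqref{eq:Gj},
\[
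\Phi\gtrsim\frac{g+G_j^{(j+1)/2}g^{-(j-1)/2}}{P}\ge\frac{\max\{1,G_j\}}{P}.
\]
The last inequality follows by considering the cases $g\ge G_j$ and $g<G_j$. Since this holds for every $j\le\nu$, we have $\Phi\gtrsim G/P$. The lower bound of Theorem~\ref{thm:main}, applied to the restricted matrix, proves \eqref{eq:NPT}.

\emph{Proof of \eqref{eq:W}.}
For $P=T=W\ge1$, we have $G_j=(KW^{-1/j})^{2/(j+1)}\le K$. So
\[
\NN(W,W)\asymp1+\frac{n+R}{W}+\frac{nK}{W^2}+\frac{nK^{2/3}}{W^{4/3}}+\frac{nK^{1/2}}{W^{7/6}},
\]
with the last term omitted if $\nu=2$. If $\NN(W,W)\le N$, then each term is $O(N)$. Solving these inequalities for $W$ gives the lower bound in \eqref{eq:W}.

Conversely, let $W$ be the right side of \eqref{eq:W}, which is at least $1$, rounded up. Then $\NN(W,W)\le CN$ for an integer constant $C$. Merging the nodes in groups of $C$ gives $W(N)\le CW$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
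Here $R\asymp n$ and $K\asymp n^{1/d}$. For $N\le n$, the third term of \eqref{eq:W} dominates the first two. In 2D it is $\asymp n/N^{3/4}$. In 3D the fourth term is $\asymp n/N^{6/7}$. It dominates the third when $n/N\gtrsim K^{2/3}$, which holds for $N\le n^{7/9}$.

A node that holds a whole view touches all $n$ voxels, by (A4). For the other two restricted classes, \eqref{eq:NPT} gives $G\lesssim NP/n$.

If $P\asymp n/N$, then $G\lesssim1$. For $K$ above a constant, this forces $G_d\lesssim1$. Hence $T\gtrsim KP^{1-1/d}\asymp n/N^{1-1/d}$.

If $T\asymp n/N$, then $\min\{K,G_d\}\lesssim P/T$. The inequality $G_d\lesssim P/T$ gives $P\gtrsim KT^{1/2}$ in 2D and $P\gtrsim(KT)^{3/4}$ in 3D. The alternative $P\gtrsim KT$ is stronger than both. These are the bounds $n/N^{1/2}$ and $n/N^{3/4}$.
\end{proof}

\section{}

\begin{proof}[Proof of Theorem~\ref{thm:pnp}]
Take a layout with footprint $W=W(N)$ and apply Lemma~\ref{lem:balance}. Distribute ownership of the voxels and measurements evenly. Every voxel and ray is touched, so $\lceil n/N\rceil\le W$ and $\lceil R/N\rceil\le W$. Also $W\le\lceil Z/N\rceil$, as any even division of the entries shows.

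For each voxel and each ray, fix a balanced binary tree, rooted at the owner, on the owner and the nodes that touch it. To compute $Ax$, broadcast the voxel values down their trees, multiply locally, and add the partial sums up the ray trees. To apply $A^t$, reverse the two roles. Each node belongs to $O(W)$ trees and exchanges at most three words in each. The trees have depth $O(\log2N)$. A denoiser with bounded receptive field requires $O(1)$ further words per owned voxel. In exact arithmetic, none of this changes the iterates.

For convergence, put $M=(\tau^{-1}-1)I-\sigma^2A^t\Lambda A$, which is positive definite. Let $(x^+,w^+)$ be the update of $(x,w)$, and write $\Delta=x^+-x$ and $\delta=w^+-w=x^+-z$. The update of $x$ is equivalent to
\[
\sigma^2\nabla f(x^+)+x^+-2z+w+M\Delta=0 .
\]
The fixed points $(x^*,w^*)$ are exactly the solutions of \eqref{eq:pnp}, with $\alpha^*=w^*-x^*$. Fix one, and use a tilde for the difference from its value there.

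Monotonicity of $\nabla f$ and firm non-expansiveness of $H$ give
\[
\langle\tilde x^+,\ \tilde z-\tilde w-\delta-M\Delta\rangle\ge0,
\qquad
\langle\tilde z,\tilde w-\tilde z\rangle\ge0 .
\]
Add these and use $\tilde x^+=\tilde z+\delta$ to get $\langle\delta,\tilde w\rangle+\|\delta\|^2+\langle\tilde x^+,M\Delta\rangle\le0$. Equivalently,
\[
\|\tilde w^+\|^2+\|\tilde x^+\|_M^2\le\|\tilde w\|^2+\|\tilde x\|_M^2-\|\delta\|^2-\|\Delta\|_M^2 .
\]
So the iterates are bounded and the steps tend to zero. By continuity, any limit point is a fixed point. Applying the last inequality to that fixed point shows that the whole sequence converges to it.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:protocol}]
The argument uses the derivative-rank method of Abelson \cite{Abelson}, with precision counted as by Tsitsiklis and Luo \cite{TL}. Here the constants may depend on the whole instance, but not on $\epsilon$.

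Some node touches at least $W(N)$ voxels or at least $W(N)$ rays. Fix this node, and regard all the others as a second party. There are at most $2^{L(\epsilon)+1}$ transcripts. The inputs with a given transcript form a product set, and each party's output depends only on its own input and the transcript.

The map $x^*$ is real analytic on all of $\RR^Z\times\RR^R$. Near $A=0$,
\begin{equation}\label{eq:expand}
x^*(A,y)=(\beta\Gamma)^{-1}A^t\Lambda y+O(\|A\|^3).
\end{equation}
Any minor of a matrix of derivatives of $x^*$ is analytic. If it is nonzero somewhere, then it is nonzero at some point of $\mathcal O$. Put $h=W(N)-W_0$, and assume $h>0$, since otherwise there is nothing to prove.

\emph{Case 1: The node touches at least $W(N)$ voxels.}
At $A=0$ and $y=\mathbf1$, the derivative of $x^*$ with respect to $A_{rp}$ is a nonzero multiple of column $p$ of $\Gamma^{-1}$. So the Jacobian with respect to the node's entries has rank at least $W(N)$. Deleting the rows of the voxels owned by the node leaves rank at least $h$.

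Hence, at some point of $\mathcal O$, there are $h$ entries of the node and $h$ voxels owned elsewhere whose Jacobian is invertible. Vary only these entries. By the inverse function theorem, the values of those voxels fill a ball. We obtain $\gtrsim\epsilon^{-h}$ inputs whose correct outputs at the second party differ pairwise by more than $2\epsilon$ in some voxel. The input of the second party is fixed, so these inputs have distinct transcripts. Therefore
\[
L(\epsilon)\ge h\log_2(1/\epsilon)-O(1).
\]

\emph{Case 2: The node touches at least $W(N)$ rays.}
Let $\psi=\beta\mathbf1^t\Gamma x^*$. By \eqref{eq:expand}, at $A=0$ the derivative $\partial^2\psi/\partial A_{rp}\partial y_{r'}$ equals $\Lambda_{rr}$ if $r'=r$, and is zero otherwise. So the block of mixed derivatives between the node's entries and the measurements owned elsewhere has rank at least $h$. The same then holds at some point of $\mathcal O$.

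Near that point, choose affine parameters $u\in\RR^h$ for the node's entries and $v\in\RR^h$ for the other party's measurements, with $\partial_u\partial_v\psi(0,0)=I$. For $u,u'$ in a small fixed ball, integrating the mixed derivative gives
\begin{equation}\label{eq:fool}
\psi(u,u)+\psi(u',u')-\psi(u,u')-\psi(u',u)\ge\tfrac12|u-u'|^2 .
\end{equation}

Suppose that $(u,u)$ and $(u',u')$ have the same transcript. Then so do $(u,u')$ and $(u',u)$. For a fixed transcript, the value of $\psi$ computed from the reported voxels is a function of the first argument plus a function of the second. Its alternating sum over these four inputs is zero. The left side of \eqref{eq:fool} is therefore $O(\epsilon)$.

It follows that the inputs $(u,u)$, with $u$ on a grid of spacing $C\sqrt\epsilon$, have distinct transcripts when $C$ is large enough. There are $\gtrsim\epsilon^{-h/2}$ of them, so
\[
L(\epsilon)\ge\frac h2\log_2(1/\epsilon)-O(1).
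\]
The theorem follows in both cases.
\end{proof}

\end{document}
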